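# A second order corrector step can slow down an interior point algorithm for symmetric cone programming by a factor of $r^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract** A second order corrector step improves the worst case bound of the long step interior point algorithm for symmetric cone programming. We ask whether it can slow the algorithm down on an individual problem. Fix the centering and neighborhood parameters, use the NT, XS or SX scaling, and take the longest step in the wide neighborhood. For every symmetric cone of sufficiently large rank $r$ we construct a problem and a starting point on its central path with the following property. Without the corrector, the algorithm reaches any tolerance $\epsilon$ in $O(\log\epsilon^{-1})$ iterations, uniformly in $r$. With the corrector, it needs $\Omega(r^{3/4})$ iterations to match the first uncorrected step. For the NT scaling, strictly feasible starting points and a fixed tolerance, no larger loss is possible. In a variant with a noncentral starting point, the corrector costs $\Omega(r^{1/2})$ iterations for all step sizes that keep the search arc in the neighborhood.

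**Keywords** Linear programming · Symmetric cone · Interior point method · Second order corrector · Lower bound

**Mathematics Subject Classification (2000)** 90C05 · 90C25 · 90C51

## 1 Introduction

Long step interior point methods (IPMs) move along a Newton direction as far as a wide neighborhood of the central path allows. Kojima et al. (1989) proved polynomial convergence of such a method for linear programming (LP). Monteiro and Zhang (1998) treated semidefinite programming, and Schmieta and Alizadeh (2003) treated symmetric cone programming (SCP). For a cone of rank $r$ and a strictly feasible starting point, the bound is $O(r\log\epsilon^{-1})$ with the Nesterov–Todd (NT) scaling, and $O(r^{3/2}\log\epsilon^{-1})$ with the XS and SX scalings.

Since Mehrotra (1992), most implementations compute a corrector $\Delta z^c$ in addition to the Newton direction $\Delta z^a$. Zhang and Zhang (1995) analysed a search along the arc $z+\alpha\Delta z^a+\alpha^2\Delta z^c$ for LP. Zhang and Zhang (2011) carried this method over to SCP, and lowered the feasible NT bound to $O(r^{3/4}\log\epsilon^{-1})$. With other directions and neighborhoods, bounds of order $\sqrt r$ are available (Ai and Zhang 2005; Liu and Liu 2012). Recently, Yamashita and Yang (2026) reported computational gains from amplifying the second order term of a related arc.

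These bounds compare worst cases. They do not say whether the corrector can do harm on a given problem. Harm is known when the corrector is multiplied by $\alpha$: Cartis (2009) found examples of nonconvergence, and Salahi et al. (2007) found very short steps at the boundary of the neighborhood. The coefficient $\alpha^2$ is the usual remedy, since it makes the arc tangent to the Newton direction.

Known lower bounds do not settle the matter either. Todd and Ye (1996) showed that long step methods can need $\Omega(r^{1/3})$ iterations for a constant reduction of the gap. Deza et al. (2008) constructed central paths with nearly $\sqrt r$ sharp turns. Allamigeon et al. (2018) obtained exponential bounds for extremely large reductions of the gap. These examples are hard for whole classes of methods at once.

We therefore ask: on the same problem, with the same starting point and parameters, how much slower can the algorithm of Zhang and Zhang (2011) be than the same algorithm with its corrector deleted? We know of no earlier study of this question.

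We show that, for fixed parameters and large $r$, the corrected algorithm can need $\Omega(r^{3/4})$ iterations where the uncorrected one needs $O(\log\epsilon^{-1})$. Both start on the central path and take longest steps. For the NT scaling, strictly feasible starting points and a fixed tolerance, this determines the order of the worst ratio. From a suitable noncentral point, a loss of order $\sqrt r$ persists for all step sizes that keep the arc in the neighborhood.

The construction is a linear program. Its *core* is a small problem with a curved central path, whose constraints are repeated many times. This use of repeated constraints comes from Deza et al. (2008). We add about $\sqrt r$ *hinges*, each of which creates one sharp turn of the path. The Newton step leaves the path along its tangent and misses all the hinges. The corrector bends the step towards them, and each of a constant fraction of the hinges then costs at least order $r^{1/4}$ iterations.

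Section 2 recalls the algebraic facts we use. Section 3 describes the two algorithms and the problems, Sect. 4 contains the analysis, and Sect. 5 concludes.

## 2 Euclidean Jordan algebras

The facts below can be found in Faraut and Korányi (1994). Let $(\mathcal V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. We write $Q_x$ for the quadratic representation of $x$, and $\lambda_{\min}(x)$ for its least eigenvalue.

Fix a Jordan frame $e_1,\dots,e_r$, and let $\mathcal V_0$ be its span. This subalgebra is a copy of $\mathbb R^r$ with the componentwise product and the standard inner product. The coordinates of an element of $\mathcal V_0$ are its eigenvalues, so $K\cap\mathcal V_0$ is the nonnegative orthant. Powers are computed componentwise, and $Q_px=(p_j^2x_j)_j$ for $p,x\in\mathcal V_0$.

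## 3 Algorithms

### 3.1 Problem background

We consider the pair

$$(P)\quad\min\{\langle c,x\rangle:Ax=b,\ x\in K\},\qquad (D)\quad\max\{b^Ty:A^Ty+s=c,\ s\in K\},$$

where $A$ is surjective. Fix $\sigma,\gamma\in(0,1)$. For $z=(x,s,y)$ put $\mu=\langle x,s\rangle/r$, and let

$$\mathcal N_{-\infty}(\gamma)=\{z\text{ strictly feasible}:\ \lambda_{\min}(Q_{x^{1/2}}s)\ge(1-\gamma)\mu\}.$$

A tilde denotes scaling by $Q_p$ for primal quantities and by $Q_{p^{-1}}$ for dual ones. We take $p=s^{1/2}$ (XS), $p=x^{-1/2}$ (SX), or the element $p\in\operatorname{int}K$ with $\tilde x=\tilde s$ (NT). The directions $\Delta z^a$ and $\Delta z^c$ both satisfy $A\Delta x=0$ and $A^T\Delta y+\Delta s=0$, together with

$$\begin{aligned}\Delta\tilde x^a\circ\tilde s+\tilde x\circ\Delta\tilde s^a&=\sigma\mu e-\tilde x\circ\tilde s,\\ \Delta\tilde x^c\circ\tilde s+\tilde x\circ\Delta\tilde s^c&=-\Delta\tilde x^a\circ\Delta\tilde s^a.\end{aligned}\tag{1}$$

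For these scalings the directions exist and are unique (Schmieta and Alizadeh 2003).

### 3.2 Algorithms

Algorithm N (Newton) and Algorithm C (corrector) differ only in their search curves.

**Step 1:** Choose $\epsilon\in(0,1)$ and $z^0\in\mathcal N_{-\infty}(\gamma)$. Set $k=0$.

**Step 2:** Stop if $\mu_k\le\epsilon\mu_0$. Otherwise solve (1) at $z^k$.

**Step 3:** In Algorithm N set $z(\alpha)=z^k+\alpha\Delta z^a$. In Algorithm C set $z(\alpha)=z^k+\alpha\Delta z^a+\alpha^2\Delta z^c$.

**Step 4:** Call $\alpha\in(0,1]$ *admissible* if $z(\alpha')\in\mathcal N_{-\infty}(\gamma)$ for all $\alpha'\in[0,\alpha]$. Let $\alpha_k$ be the largest admissible value. Set $z^{k+1}=z(\alpha_k)$, increase $k$ and go to Step 2.

**Remark 1** Along both curves, $\mu(\alpha)=(1-\alpha(1-\sigma))\mu$. Algorithm C is the feasible case of the algorithm of Zhang and Zhang (2011). Indeed, their second restriction on the step then holds automatically, and the decrease of the gap, which they maximize, grows with $\alpha$.

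**Proposition 1** *Suppose that $c$, the rows of $A$, $x^0$ and $s^0$ lie in $\mathcal V_0$. Then, for each of the three scalings, both algorithms produce the same iterates as on the corresponding linear program in $\mathbb R^r$.*

*Proof* If $x,s\in\mathcal V_0$, then $p\in\mathcal V_0$ and the scaling cancels in products of elements of $\mathcal V_0$. Hence the LP directions solve (1), and by uniqueness they are the directions used. On $\mathcal V_0$ the two neighborhoods also agree. □

From now on we work with LP. For one constraint, with slack $s$ and multiplier $x$, put

$$w=xs,\quad \delta=w-(1-\gamma)\mu,\quad u=\frac{\Delta x^a}{x},\quad v=\frac{\Delta s^a}{s},\quad \bar u=\frac{\Delta x^c}{x},\quad \bar v=\frac{\Delta s^c}{s}.$$

Then (1) reads

$$u+v=\zeta:=\sigma\mu/w-1,\qquad \bar u+\bar v=-uv,\tag{2}$$

and $|\zeta|\le1/(1-\gamma)$ in the neighborhood. Along the search curve,

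$$w(\alpha)=w+\alpha(\sigma\mu-w)+wE,\qquad \delta(\alpha)=(1-\alpha)\delta+\alpha\gamma\sigma\mu+wE.\tag{3}$$

For Algorithm N, $E=\alpha^2uv$. For Algorithm C, put $U=\alpha u$, $V=\alpha v$, $\bar U=\alpha^2\bar u$ and $\bar V=\alpha^2\bar v$. Using (2),

$$E=U\bar V+V\bar U+\bar U\bar V=U^3-\bar U(2U-U^2+\bar U)+\alpha\zeta(\bar U-U^2-U\bar U).\tag{4}$$

By symmetry, the last expression remains valid with $(V,\bar V)$ in place of $(U,\bar U)$.

A step is admissible exactly when all the margins $\delta$ stay nonnegative along it. If the largest admissible step is less than one, some constraint has $\delta=0$ at its end. We say that this constraint *blocks* the step.

### 3.3 A family of problems

The problems are written in the inequality form $(D)$, as minimizations. The core has variables $y=(y_1,y_2,y_3)$, a parameter $\beta>0$, and four slacks

$$s_0=y_1,\qquad s_\pm=y_1\pm\beta y_2+\beta^2y_3,\qquad s_*=1+2\beta^2y_2.$$

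Its objective is $s_0+s_++s_-$. The solutions of its primal equations are $(x_0,x_\pm,x_*)=(1,1\mp\beta\xi,\xi)$ with $\xi\in\mathbb R$. A constant invertible linear combination turns the four equations $x_js_j=\nu$ into

$$y_1=\nu,\qquad \xi(1+2\beta^2y_2)=\nu,\qquad y_2=\xi(y_1+\beta^2y_3),\qquad y_3=\xi y_2.\tag{5}$$

This does not change the Newton step. Let $(\hat y,\hat\xi)$ be the result of a full Newton step for (5) from $(y,\xi)$, with $\nu=\sigma\mu$. Put

$$\tau=1-\mu,\qquad\varphi=1-2y_1+y_2,\qquad\psi=1-3y_1+3y_2-y_3.$$

For $\eta\ge0$, let $\mathcal R$ be the compact convex set of triples $(y,\xi,\mu)$ with $0\le\mu\le\sigma$ and

$$|y_1-\mu|\le\eta,\qquad|\xi-\mu|\le\eta,\qquad-\eta\le\varphi\le2,\qquad|\psi|\le4.\tag{6}$$

**Lemma 1** *There are $\beta,\eta>0$ and an affine function $\ell(y)$, depending only on $\sigma$ and $\gamma$, with the following properties.*

*(a) On the central path of the core, $\ell=\tau^2+O(\tau^3)$ as $\tau\to0$.*

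*(b) At the central point with $\mu=1$, we have $|\Delta x_j^a\Delta s_j^a|\le\gamma\sigma/2$ for all $j$, and $(\hat y,\hat\xi,\sigma)$ satisfies (6) strictly.*

*(c) On $\mathcal R$ the Jacobian of (5) is nonsingular, $(\hat y,\hat\xi,\sigma\mu)$ satisfies (6) strictly, and $\ell(\hat y)<0$.*

*Proof* System (5) makes sense for $\beta=0$. Its Jacobian is then unit triangular, and $\hat y_1=\hat\xi=\sigma\mu$ from every point. Its solution for $\nu=\mu$ has $\varphi=\tau^2$ and $\psi=\tau^3$. So $\ell=\varphi-2\psi/(1-\sigma)$ satisfies (a). If $y_1=\xi=\mu$, direct substitution gives

$$\hat\varphi=\tau^2+2(1-\sigma)\mu\tau,\qquad\hat\psi=\tau\hat\varphi+(1-\sigma)\mu\varphi.$$

At the central point with $\mu=1$, both values are zero. On $\mathcal R$ with $\eta=0$ we have $\tau\ge1-\sigma$, and hence

$$(1-\sigma)^2\le\hat\varphi\le1,\qquad\tau\hat\varphi\le\hat\psi\le3,\qquad\ell(\hat y)\le-\hat\varphi<0.$$

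By compactness, (c) and the second part of (b) hold for $\beta=0$ and some $\eta>0$.

Now let $\beta>0$ be small. The solution of (5) is analytic in $(\beta,\nu)$ near $(0,1)$, is strictly feasible, and has $y_1=\nu$. We can therefore restore (a) by adding an affine function of $y_1$ to $\ell$ and rescaling. These changes vanish as $\beta\to0$, so the strict inequalities persist. Finally, $\Delta x_0^a=0$, while $\Delta x_\pm^a$ and $\Delta s_*^a$ are $O(\beta)$. This gives the first part of (b). □

The full problem has two more parameters, $\Lambda\ge1$ and $d\in(0,1)$, which are chosen in Sect. 4. For large $r$ set

$$n=\lfloor r/5\rfloor,\qquad M=d\sqrt n,\qquad N=\lfloor d^2M/\Lambda\rfloor,\qquad\ell_i=d+i\Lambda/M\quad(1\le i\le N).$$

Thus $d<\ell_i\le d+d^2$. The $r$ constraints are:

- $n$ copies of each core constraint;
- for each $i\le N$, a hinge, which has a new variable $\theta_i$ and two slacks
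$$s_1=\theta_i,\qquad s_2=\theta_i+D_i,\qquad\text{where }D_i=M(\ell_i-\ell(y));$$
- $r-4n-2N$ padding constraints $t_l\ge0$ on new variables.

We minimize $n(s_0+s_++s_--f_0\ell)+\sum_i\theta_i+\sum_lt_l$, where the constant $f_0$ is specified below.

Subscripts 1 and 2 on $x,s,w,u,v,\zeta$ refer to the first and second constraints of a hinge. We usually omit the hinge index $i$. When the copies of each core constraint have equal multipliers, the primal equations are $x_1+x_2=1$ for every hinge, and

$$\sum_{j\in\{0,+,-,*\}}x_j\nabla s_j=\nabla(s_0+s_++s_-)+f\,\nabla\ell,\qquad f=\frac Mn\sum_ix_2-f_0.\tag{7}$$

The padding constraints have multiplier one.

We use two starting points. In both, the core is at its central point for $\mu=1$, so that $\ell=0$, and $t_l=1$. In every hinge we take

$$(w_1,w_2)=(1,1)\quad\text{(start I)},\qquad(w_1,w_2)=(1+\gamma,1-\gamma)\quad\text{(start II)}.$$

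The multiplier $x_2\in(0,1)$ is the unique solution of $w_2/x_2-w_1/(1-x_2)=M\ell_i$, and $\theta_i=w_1/x_1$. We choose $f_0$ so that $f=0$ initially. Then $z^0\in\mathcal N_{-\infty}(\gamma)$ and $\mu_0=1$, and start I lies on the central path.

By uniqueness of the directions, the copies of a core constraint keep equal multipliers. The padding constraints always have $u=\bar u=0$ and $w=\mu$, so they never block.

## 4 Analysis

The constant $C$, and the constants implied by $O(\cdot)$ and $\asymp$, depend only on $\sigma$ and $\gamma$. Constants $C_d$ may also depend on $d$. The parameters are chosen in this order:

1. a threshold $B$ and then $\Lambda$, both in Lemma 6;
2. a sufficiently small $d$;
3. a sufficiently large $r$.

Until $\Lambda$ has been chosen, all constants are independent of it. The symbol $o(1)$ refers to $r\to\infty$ with $d$ fixed, uniformly over hinges and iterates.

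Put $\lambda=\nabla\ell^T\Delta y^a$ and $\bar\lambda=\nabla\ell^T\Delta y^c$. In a hinge, the relations $x_1+x_2=1$, $s_2-s_1=D$ and (2) give

$$S\,\Delta x_2^a=M\lambda+s_2\zeta_2-s_1\zeta_1,\qquad S\,\Delta x_2^c=M\bar\lambda+T,\tag{8}$$

where $S=s_1/x_1+s_2/x_2$ and $T=s_1u_1v_1-s_2u_2v_2$.

For each direction put $\Delta f=(M/n)\sum_i\Delta x_2$. Eliminating the core multipliers from (1) and (7) gives

$$\lambda=\lambda^0-\chi\,\Delta f^a,\qquad\bar\lambda=\bar\lambda^0-\chi\,\Delta f^c.\tag{9}$$

Here $\chi=\nabla\ell^TH^{-1}\nabla\ell>0$, where $H=\sum_j(x_j/s_j)\nabla s_j\nabla s_j^T$ is summed over the four core constraints. The numbers $\lambda^0$ and $\bar\lambda^0$ are obtained by solving the core equations with the same right-hand sides in (1) and with $\Delta f=0$.

The first two lemmas show that Algorithm N hardly notices the hinges.

**Lemma 2** *At an iterate with $\ell\le d/2$ and $w_2=O(1)$ in every hinge,*

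$$x_2=o(1),\qquad\frac Mn\sum_ix_2=o(1),\qquad f=o(1),\qquad|u_2|\le C+2|\lambda|/d.$$

*Moreover, $u_1$ and $\Delta f^a$ are $o(1)(1+|\lambda|)$.*

*Proof* We have $s_2\ge\max\{s_1,Md/2\}$. Hence $x_2=O(1/(Md))$, and the sum is $O(N/(nd))=o(1)$. The same bound at the starting point gives $f_0=o(1)$. The bound on $u_2$ follows from (8) and $x_2S\ge s_2$. Finally, $u_1=-u_2x_2/x_1$ and $\Delta f^a=(M/n)\sum_ix_2u_2$. □

**Lemma 3** *From either starting point, Algorithm N has $\alpha_0=1$ and $\alpha_k\ge1/C_d$ for all $k$.*

*Proof* First, all products $w$ stay bounded. Indeed, $uv\le\zeta^2/4$, so $w(\alpha)\le w(1+\alpha\zeta/2)^2$. If $\zeta\le0$, then $w$ does not increase. If $\zeta>0$, then $w<1$ and $w(\alpha)\le C$.

At the starting point, $\lambda^0=0$ by Lemma 1(a). Lemma 2 and (9) show that $\lambda$, $\Delta f^a$ and $u_1$ are $o(1)$. So is $v_2=(s_1v_1-M\lambda)/s_2$. Thus $uv=o(1)$ for both constraints of each hinge. By Lemma 1(b) and (3), the full step is admissible. It ends with $(y,\xi,\mu)\in\mathcal R$ and $\ell=o(1)$, where $\xi=x_*$.

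Suppose that an iterate has $(y,\xi,\mu)\in\mathcal R$ and $\ell\le d/2$. By (7), the core multipliers differ from $(1,1\mp\beta\xi,\xi)$ by $f$ times a fixed vector. So the linear system for $(\Delta y^a,\Delta\xi^a)$ differs from the Newton system of (5) by $O(|f|+|\Delta f^a|)$, and only $f$ affects its matrix.

By Lemmas 1(c) and 2, $\lambda=O(1)$ and the full Newton step ends at $(\hat y,\hat\xi)+o(1)$. For large $r$ this point, with gap $\sigma\mu$, lies in $\mathcal R$ and has $\ell<0$. By convexity, the next iterate lies in $\mathcal R$ and has $\ell\le d/2$, whatever the step size. By induction, Lemma 2 gives $|uv|\le C_d$ for all hinge constraints at all iterates.

For the core we use the repetitions. Orthogonality of $\Delta x^a$ and $\Delta s^a$ yields

$$\sum w(u^2+v^2)=\sum w\zeta^2\le\frac{r\mu}{(1-\gamma)^2},$$

where the sums run over all $r$ constraints. Each core constraint occurs $n\ge r/6$ times and has $w\ge(1-\gamma)\mu$. Hence it has $u,v=O(1)$.

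Every constraint therefore satisfies $w(\alpha)\ge w(1-\alpha-C_d\alpha^2)+\alpha\sigma\mu$. For $\alpha\le\min\{1/2,\gamma\sigma/C_d\}$ this is at least $(1-\gamma)\mu(\alpha)$. □

We turn to Algorithm C. Call an iterate *tame* if

$$\tau\le2\sqrt d,\qquad|w-\mu|\le d^{5/4}\ \text{in the core},\qquad w_1,w_2\le3\ \text{in every hinge}.$$

For each hinge put $R=1+|D|$, and let $R_*$ be the least of these numbers. Since the $D_i$ are $\Lambda$ apart,

$$\sum_iR^{-2}\le C,\qquad\sum_iR^{-3}\le CR_*^{-2}.\tag{10}$$

**Lemma 4** *At a tame iterate, a hinge with $D\ge0$ satisfies*

$$x_1\asymp s_1\asymp1,\qquad x_2\asymp1/R,\qquad S\asymp R^2,\qquad s_2=R+O(1),\qquad x_2S=R+O(1).\tag{11}$$

*For $D\le0$ the same holds with the subscripts interchanged. Furthermore, $R\le CMd$, $\chi\asymp1$, and*

$$\ell=\tau^2+O(d^{5/4}),\qquad\lambda=2(1-\sigma)\tau+O(d),\qquad\bar\lambda^0=(1-\sigma)^2+O(\sqrt d).\tag{12}$$

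*The core constraints have $u,v=O(1)$ and $\bar u,\bar v=O(1+|\bar\lambda|)$.*

*Proof* We have $w_1\asymp w_2\asymp1$. If $D\ge0$, then $x_2/x_1=w_2s_1/(w_1s_2)=O(1)$. Hence $x_1\asymp1$, and (11) follows.

A strictly feasible core point is determined by its four products and by $f$. Near the central point with $\mu=1$, it depends smoothly on them by the implicit function theorem. Since $|f|\le MN/n\le d^2$, the core is within $O(d^{5/4})$ of its central point for the current $\mu$. With Lemma 1(a), this gives the estimates for $\ell$, $R$ and $\chi$.

By (8) and (10),

$$|\Delta f^a|\le \frac{CM}{n}(M|\lambda|+N)\le Cd^2(1+|\lambda|).$$

So (9) gives $\Delta f^a=O(d^2)$. At a central point of the core alone, the two directions are the first two Taylor coefficients of the central path, parametrized by $\mu(\alpha)$. Lemma 1(a) and smoothness now give the rest of (12). The last assertion holds because $\Delta f^c=(\bar\lambda^0-\bar\lambda)/\chi$. □

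In the next three lemmas the step sizes may be any admissible ones. The only exception is the first step from start I, which must be the longest. We write $w_1^0$ for the initial value of $w_1$, and put $\tau_0=\gamma^{1/4}/2$.

Two facts will be used repeatedly. While $\tau=O(\sqrt d)$, the sum of all step sizes so far is $O(\sqrt d)$. Also, by (3),

$$w(\alpha)-\mu(\alpha)=(1-\alpha)(w-\mu)+wE.\tag{13}$$

**Lemma 5** *Either all iterates of Algorithm C have $\tau\le\sqrt d/2$, or there is an iterate $z^\circ$ such that $\tau_0\sqrt d\le\tau\le\sqrt d$, $\ell<d$, $w-\mu=O(d^{3/2})$ in the core, and*

$$w_1=w_1^0+O(\sqrt d),\qquad w_2=1-\gamma+O(\sqrt d)\quad\text{in every hinge}.$$

*Proof* Consider a tame iterate with $\tau\le\sqrt d/2$. By (12), $d/2\le\ell_i-\ell\le2d$ and Lemma 2 applies. Hence $|T|\le C_dM$, and (8) gives $|\bar u_2|\le C_d(1+|\bar\lambda|)$.

It follows that $\Delta f^c=o(1)(1+|\bar\lambda|)$, so $\bar\lambda=\bar\lambda^0+o(1)$. Also $u_1$, $\bar u_1$ and $\bar v_1$ are $o(1)$. Thus $E=O(\alpha^3)$ for the core and for the first constraints of the hinges.

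For the second constraints, $s_2-s_1=D$ gives

$$v_2=-\frac{\lambda}{\ell_i-\ell}+o(1),\qquad\bar v_2=-\frac{\bar\lambda}{\ell_i-\ell}+o(1).$$

By (12), $-C\alpha/\sqrt d\le V\le C\alpha$ and $-\bar V\asymp\alpha^2/d$. An admissible step has $1+V+\bar V>0$, so $\alpha=O(\sqrt d)$ and $V,\bar V=O(1)$. The version of (4) in $(V,\bar V)$ now yields

$$E=V^3-2V\bar V+\bar VV^2-\bar V^2+O(\alpha)\le-\bar V^2+C\alpha.\tag{14}$$

*Start I.* Initially $\tau=\ell=0$. Hence $V=O(\alpha)$, and $E=-\bar V^2+O(\alpha)$. The first step has $\alpha=O(\sqrt d)$, so it is blocked, and only a second constraint can block it. At its end, $\tau=\alpha(1-\sigma)$ and every hinge has

$$w_2=1-\tau^4/d^2+O(\sqrt d).$$

One of these products equals $(1-\gamma)\mu$. Therefore $\tau^4/d^2=\gamma+O(\sqrt d)$, and $\ell=\sqrt\gamma\,d+O(d^{5/4})<d$. We can take $z^\circ=z^1$.

*Start II.* We argue by induction for as long as $\tau\le\sqrt d/2$. By (3), (13) and (14), the next iterate satisfies the three stated estimates on the products. In particular, the second constraints always have $\delta=O(\sqrt d)$. Then $\delta(\alpha)\ge0$ and (14) force $\bar V^2=O(\sqrt d)$, that is, $\alpha=O(d^{5/8})$. So the next iterate has $\tau\le0.6\sqrt d$, and it is tame. We take for $z^\circ$ the first iterate with $\tau>\sqrt d/2$, if there is one. □

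For a step from a tame iterate with $\tau\ge\tau_0\sqrt d$, define

$$\omega=M\lambda\asymp M\sqrt d,\qquad h=\alpha\omega,\qquad g=\alpha^2M\bar\lambda,\qquad\rho=h/R_*.$$

The step decreases every $D_i$ by $h+g$. The number $\rho$ compares this move with the distance to the nearest hinge.

**Lemma 6** *There are $B\ge4$, $\rho_0\in(0,1]$ and $\Lambda\ge4B$, depending only on $\sigma$ and $\gamma$, for which every such step with $\rho\le\rho_0$ has the following properties.*

*(a) $\alpha\le C\rho\sqrt d$, and $h/2\le h+g\le2h\le R_*/2$.*

*(b) In the core, $|E|\le C\alpha^2\sqrt d$.*

*(c) Each hinge constraint has $|E|\le C\rho h^2/R^2+C\alpha\rho^2$. For the first constraint of a hinge with $D\ge0$, the denominator $R^2$ can be replaced by $R^4$.*

*(d) The second constraint of a hinge with $D\ge B$ has*

$$E\le-\frac{h^3}{2R^3}+Cd^2\rho^2\frac h{R^2}+C\alpha\rho^2.$$

*(e) If some hinge has $B\le D\le2B$, then the second constraint of every hinge with $D<B$ has $E\ge-C\alpha\rho^2$.*

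*Proof* Since $R/\omega=O(\sqrt d)$, equation (8) gives

$$\Delta x_2^a=\frac{\omega}{S}\big(1+O(\sqrt d)\big).$$

Let $\eta_R$ stand for any quantity of order $O(1/R+\sqrt d)$. For $D\ge0$, (11) gives $u_2=(1+\eta_R)\omega/R$ and $u_1=O(\omega/R^2)$. The case $D\le0$ is symmetric, except that $u_1$ is negative. Writing

$$T=s_2u_2^2-s_1u_1^2+s_1\zeta_1u_1-s_2\zeta_2u_2,$$

we obtain

$$T=\pm(1+\eta_R)\,\omega^2/R,\tag{15}$$

with the plus sign for $D\ge0$ and the minus sign for $D<0$. From (8), (9) and $M^2/n=d^2$,

$$M\bar\lambda\Big(1+\chi d^2\sum_iS^{-1}\Big)=M\bar\lambda^0-\chi d^2\sum_iT/S.\tag{16}$$

Here $0<\alpha^2M\bar\lambda^0\le Ch^2/(Md)\le C\rho h$. By (10) and (15), $\alpha^2\sum_i|T|/S\le C\rho^2$. Hence

$$-Cd^2\rho^2\le g\le C\rho h.\tag{17}$$

In particular $|g|\le C\rho h$, because $\rho\le h$. Together with $\alpha=\rho R_*/\omega$, this proves (a) when $\rho_0$ is small.

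Next, $\alpha|\bar\lambda|=|g|\lambda/h=O(\sqrt d)$. By Lemma 4, the core has $U,V=O(\alpha)$ and $\bar U,\bar V=O(\alpha\sqrt d)$. This proves (b).

For both constraints of a hinge,

$$\frac{\bar U}{U}=\frac{g+\alpha^2T}{h\,(1+O(\sqrt d))}=O(\rho),\qquad|U|\le\frac{Ch}R\le C\rho.\tag{18}$$

So (4) gives $|E|\le C\rho U^2+C\alpha\rho^2$, and (c) follows from the bounds on $u_1$ and $u_2$.

For a second constraint with $D\ge0$, we have

$$U=(1+\eta_R)\frac hR,\qquad\bar U=(1+\eta_R)\frac gR+(1+\eta_R)\frac{h^2}{R^2}.$$

Also $2U-U^2+\bar U=2U(1+O(\rho))$ by (18). Substitution into (4) gives

$$E=-\big(1+\eta_R+O(\rho)\big)\frac{h^3}{R^3}-2\big(1+\eta_R+O(\rho)\big)\frac{gh}{R^2}+O(\alpha\rho^2).$$

Choose $B$ large and $\rho_0$ small so that, for $|D|\ge B$ and small $d$, the relative errors here and in (15) are at most $1/2$. Then the lower bound in (17) proves (d).

Finally, suppose that some hinge has $B\le D\le2B$. It contributes at least $\omega^2/(CB^3)$ to $\sum_iT/S$. For $\Lambda\ge4B$, all the other hinges together contribute $O(\omega^2/\Lambda^3)$. Choose $\Lambda$ so large that the sum is at least $\omega^2/(2CB^3)$. Since $\omega^2\asymp M^2d$, equation (16) shows that $\bar\lambda<0$ for large $r$.

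A hinge with $D<B$ now has $D\le-B$, so $T<0$. By (8), its second constraint has $\bar U<0<U$. By (18), $|\bar U|\le U\le1$ if $\rho_0$ is small. Hence $U^3-\bar U(2U-U^2+\bar U)\ge0$, and (4) gives (e). □

Define the *passage* to be the sequence of steps made from $z^\circ$ onwards, for as long as $D_N\ge B$ at the beginning of the step.

**Lemma 7** *Every step of the passage has $\rho\le Cd^{1/9}$. Both of its endpoints are tame, and in every hinge they satisfy*

$$|w_1-w_1^0|\le d^{1/5},\qquad w_2\le1-\gamma+d^{1/5},\qquad w_2\le1-\gamma+d^{1/3}\ \text{ if }D\ge B.\tag{19}$$

*Proof* The iterate $z^\circ$ is tame and satisfies (19). Assume the assertions up to the beginning of some step.

Take the hinge with the least $D\ge B$. Either it is the first hinge, and then $R=R_*$, or it has $D<B+\Lambda$. In both cases $R\le CR_*$. Its second constraint has $\delta=O(d^{1/3})$. For an admissible step with $\rho\le\rho_0$, equation (3) and Lemma 6(a),(d) give

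$$0\le\delta(\alpha)\le Cd^{1/3}-\rho^3/C.$$

Hence $\rho\le Cd^{1/9}<\rho_0$. The admissible steps form an interval beginning at zero, so they all satisfy this bound.

Since $D_N\ge B$, we have $\ell\le d+d^2$. By (12) and Lemma 6(a), the next iterate has $\tau\le2\sqrt d$. By (13) and Lemma 6(b), its core satisfies

$$|w-\mu|\le Cd^{3/2}+C\sqrt d\sum\alpha^2=O(d^{3/2}).$$

Fix a hinge. By Lemma 6(a), each step decreases $D$ by an amount comparable to $h$, and changes $R$ by a factor of at most two. Comparing with $\int(1+|D|)^{-2}\,\mathrm dD$, we get

$$\sum\frac h{R^2}\le C,\qquad\sum_{\text{steps with }D\ge D_0}\frac h{R^2}\le\frac C{D_0}\quad(D_0\ge1),\tag{20}$$

where the sums run over the steps of the passage so far.

In a step that begins with $D\ge B$, Lemma 6(d) shows that $w_2$ increases by at most $C\alpha+Cd^2h/R^2$. The total increase in such steps is $O(\sqrt d)$. This proves the last inequality of (19). In the same steps, $w_1$ changes by at most $C\alpha+C\rho^2h/R^2$, by the second part of Lemma 6(c).

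In a step that begins with $D<B$, we have $R_*\le1+B+\Lambda$, so $h\le C\rho$. By Lemma 6(c), both products change by at most $C\alpha+C\rho^2h/R^2$.

By (20), all these changes add up to $O(\sqrt d+d^{2/9})$. Since $2/9>1/5$, the first two inequalities of (19) follow for small $d$. This completes the induction. □

Say that an iterate is in the $i$-th *window* if $B\le D_i\le2B$. The windows are disjoint. In the passage, once $\ell\ge d$, we have $R_*=O(1)$. Lemmas 6(a) and 7 then give

$$0<h/2\le h+g\le2h\le1.\tag{21}$$

Moreover, the first iterate with $\ell\ge d$ has $D_1\ge0$, by Lemma 6(a). Hence no window is skipped.

The next lemma uses the longest step rule throughout the passage.

**Lemma 8** *Suppose that Algorithm C takes longest steps, and let $i\ge N/2$. If two consecutive iterates lie in the $i$-th window, then the step from the second one has $h\le C_dM^{-1/2}$.*

*Proof* Consider the step from the first of the two iterates. It has $\alpha<1$ by Lemma 6(a), so some constraint blocks it. By Lemma 7, this is the second constraint of some hinge. We locate this hinge by its value of $D$ at the beginning of the step.

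If $D<B$, then (3) and Lemma 6(e) give $\delta(\alpha)\ge\alpha(\gamma\sigma\mu-C\rho^2)>0$. Such a hinge does not block.

Suppose that $D\ge D_0$, where $D_0$ is to be chosen. Consider all steps from the first iterate with $\ell\ge d$ up to and including the present step. The hinge had $D\ge D_0$ at the beginning of each. By (3), Lemma 6(c) and (21), each of these steps changes its margin by at least

$$\alpha(\gamma\sigma\mu-\delta-C\rho^2)-\frac{Ch}{R^2}\ \ge\ \frac{\gamma\sigma}2\,\alpha-\frac{Ch}{R^2}.$$

Here we used $\delta=O(d^{1/5})$, which follows from (19).

During these steps $D_i$ has decreased by at least $(i-1)\Lambda-2B\ge Md^2/C$. Hence $\sum\alpha=\sum h/\omega\ge d^{3/2}/C$. By (20), the final margin is at least $d^{3/2}/C-C/D_0$. This is positive for a suitable $D_0=O(d^{-3/2})$, which we now fix.

The blocking hinge therefore has $B\le D<D_0$, and its index is at least $i$. The second iterate also lies in the $i$-th window. So at that iterate the hinge still has $B\le D<D_0$, and its second constraint has $\delta=0$.

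We apply Lemma 6(d) to the following step. Since $\rho\le h$ and $d^2R=O(\sqrt d)$, it gives $E\le-h^3/(4R^3)+C\alpha$. By (3),

$$0\le\delta(\alpha)\le C\alpha-\frac{h^3}{CD_0^3}.$$

As $\alpha=h/\omega$, we conclude that $h^2\le CD_0^3/\omega\le C_d/M$. □

We can now prove the main result. The stopping test of Step 2 is ignored in its statement.

**Theorem 1** *Let $\sigma,\gamma\in(0,1)$. There are $c_0\in(0,1)$ and $r_0$, depending only on $\sigma$ and $\gamma$, such that the following holds for every symmetric cone of rank $r\ge r_0$ and for each of the NT, XS and SX scalings.*

*(1) There are a problem and a starting point on its central path for which Algorithm N satisfies*

$$\mu_1=\sigma\mu_0,\qquad\mu_k\le(1-c_0)^k\mu_0\quad\text{for all }k,$$

*whereas Algorithm C satisfies*

$$\mu_k>\sigma\mu_0\quad\text{for all }k\le c_0r^{3/4}.$$

*(2) There are a problem and a starting point in $\mathcal N_{-\infty}(\gamma)$ for which Algorithm N behaves as in (1), whereas Algorithm C, run with arbitrary admissible step sizes, satisfies*

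$$\mu_k>\sigma\mu_0\quad\text{for all }k\le c_0r^{1/2}.$$

*Proof* By Proposition 1, it suffices to consider the linear programs of Sect. 3.3. We use start I for (1) and start II for (2). Fix $d$ small enough for the lemmas and such that $1-2\sqrt d>\sigma$. Then $d$ depends only on $\sigma$ and $\gamma$, and both $M$ and $N$ are of order $\sqrt r$. The assertions on Algorithm N follow from Lemma 3 and Remark 1.

For Algorithm C, Lemmas 5 and 7 give $\mu_k\ge1-2\sqrt d>\sigma$ until the end of the passage. If $z^\circ$ is never reached, or if the passage never ends, there is nothing more to prove.

Otherwise, consider the first iterate with $\ell\ge d$. It has $D_N\ge(N-1)\Lambda$. By (21), at least $(N-1)\Lambda-B$ further steps are needed to end the passage. This proves (2).

For (1), fix $i\ge N/2$. By (21) and $B\ge4$, the second iterate in the $i$-th window has $D_i\ge2B-2\ge3B/2$. By Lemma 8, every further step that begins in the window decreases $D_i$ by at most $2C_dM^{-1/2}$. So the window contains at least $M^{1/2}/C_d$ iterates. There are at least $N/2$ such windows, and $NM^{1/2}$ is of order $r^{3/4}$. □

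Let $I_N$ and $I_C$ be the numbers of iterations after which the two algorithms stop.

**Corollary 1** *Fix $\sigma,\gamma\in(0,1)$ and $\epsilon\in(0,\sigma]$, and use the NT scaling. On any symmetric cone of sufficiently large rank $r$, the supremum of $I_C/I_N$ over all problems and all starting points in $\mathcal N_{-\infty}(\gamma)$ is $\Theta(r^{3/4})$.*

*Proof* The lower bound is Theorem 1(1). For the upper bound, Theorem 3 of Zhang and Zhang (2011) states that $I_C=O(r^{3/4}\log\epsilon^{-1})$ for the NT scaling and a strictly feasible starting point. By Remark 1, $I_N\ge\log\epsilon^{-1}/\log\sigma^{-1}$. □

**Remark 2** Theorem 1(1) also shows that the exponent $3/4$ in the feasible NT bound of Zhang and Zhang (2011) cannot be lowered for the longest step rule, even for LP started on the central path. Our lower bounds concern a constant reduction of the gap, and they carry no factor $\log\epsilon^{-1}$.

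**Remark 3** The proof of (2) also applies to start I once the first, longest step has been taken. After this single corrected step, no choice of admissible step sizes lets Algorithm C reach $\mu\le\sigma\mu_0$ in $o(\sqrt r)$ iterations.

## 5 Conclusions

The better worst case bound of the second order corrector algorithm gives no guarantee that it keeps up with the Newton algorithm on a given problem. For fixed parameters and tolerance, strictly feasible starting points, longest steps and the NT scaling, its worst slowdown is of order exactly $r^{3/4}$. This slowdown occurs on every symmetric cone of large rank.

Three questions are left open. For the XS and SX scalings, we have proved only the lower bound. We have not determined the best exponent in Theorem 1(2). Finally, a method that computes both steps and takes the longer one would choose the Newton step at the start of our problems, so the theorem does not cover that safeguard.
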